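# Exact Selective Inference for the Group Lasso from a Single Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct two-sided confidence intervals and p-values for the effect size of a selected group, and for individual coefficients, that are exact in finite samples given the set of groups chosen by the ordinary group lasso. The main technical result is a closed-form pivot that sees the selection event only through the slack in its constraints, and two derivatives of that slack, at the observed data. It uses one auxiliary uniform variable and needs no truncation set, integration or refitting. It also applies to forward stepwise regression and iterative hard thresholding. We bound the length of the intervals, and give an exact variant that agrees to first order with the unadjusted interval when the slack is large. We also show that the truncation set of the group lasso cannot in general be expressed by radicals.

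## 1 Introduction

Inference conditional on selection usually starts by finding every value of a test statistic that would have led to the same model [1, 8]. For the lasso with fixed signs these values form an explicit interval, and Lee et al. [5] obtain exact confidence intervals from the resulting truncated normal law.

Grouped variables raise two difficulties. Suppose that $Y\sim\mathcal N(\mu,\sigma^2 I_n)$ and that the columns of a fixed design $X$ are split into blocks $X_1,\dots,X_G$. First, the effect of a selected group is a norm $\|\mathcal P_{\mathcal L}\mu\|$, and the direction of $\mathcal P_{\mathcal L}\mu$ is a nuisance parameter. Rotational symmetry removes it in the classical problem, but selection destroys that symmetry. Second, the selection event of the group lasso [16] is curved and is defined only implicitly.

Loftus and Taylor [7] test $\mathcal P_{\mathcal L}\mu=0$ after selection by quadratic inequalities, and [11] tests the global null at the first step of the group lasso. Yang, Barber, Jain and Lafferty [15], whose paper is our starting point, give a conservative lower confidence bound for $\|\mathcal P_{\mathcal L}\mu\|$. For the group lasso they approximate this bound by many refits. They conjecture that the truncation set cannot be found analytically, and that further conditioning cannot repair this without losing all power. Panigrahi et al. [9] list what remains missing: a closed form, an upper bound for the group effect, and intervals for individual coefficients. Their method and that of [3] add noise to the objective, which changes the selection, and their guarantees are approximate or asymptotic.

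We give exact intervals for both kinds of target after the unmodified group lasso. Each tail has exactly its nominal conditional error probability, for every $\mu$. The key result, a "local pivot lemma," shows that exact conditional inference does not require computing the conditional distribution. To our knowledge, no finite interval for $\|\mathcal P_{\mathcal L}\mu\|$ with exact selective coverage was previously available for any of the three methods studied in [15].

Section 2 presents the pivot. Section 3 applies it to the three methods, bounds the interval lengths, and addresses both parts of the conjecture. Proofs and pseudo-code are in the appendices.

## 2 Main results: local pivots

We assume that $\sigma$ is known and rescale so that $\sigma=1$. Let $\mathcal A\subseteq\mathbb R^n$ be a nonempty open selection event and $\mathcal L$ a subspace of dimension $k$. Write $\mathcal P_{\mathcal L}$ and $\mathcal P^\perp_{\mathcal L}$ for the two orthogonal projections. **Gradients $\nabla$ and Laplacians $\Delta$ are always taken along $\mathcal L$.**

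We treat two targets together, a squared norm (N) and a contrast (C). In case (C), $\mathcal L$ is spanned by a unit vector $\eta$.

| Case | Target $\theta(\mu)$ | $T(y)$ | $V(y)$ | $R(y)$ | $\iota$ |
|---|---|---|---|---|---|
| (N) | $\lVert\mathcal P_{\mathcal L}\mu\rVert^2$ | $\lVert\mathcal P_{\mathcal L}y\rVert^2-k$ | $4\lVert\mathcal P_{\mathcal L}y\rVert^2-2k$ | $(\lVert\mathcal P_{\mathcal L}y\rVert^2+k)^{1/2}$ | $1$ |
| (C) | $\eta^\top\mu$ | $\eta^\top y$ | $1$ | $1$ | $0$ |

Without selection, $T$ is unbiased for $\theta(\mu)$, $V$ is unbiased for the variance of $T$, and the classical interval has length of order $R$. For a group $g$ in a selected set $\mathcal S$, the question posed in [15] is case (N) with $\mathcal L=\operatorname{span}(\mathcal P^\perp_{X_{\mathcal S\setminus g}}X_g)$. Individual coefficients of the selected model are, up to scale, case (C).

### 2.1 Background: truncated projections and the D-method

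Let $\operatorname{dir}(Y)=\mathcal P_{\mathcal L}Y/\|\mathcal P_{\mathcal L}Y\|$. By [15, Lemma 1], given $Y\in\mathcal A$, $\operatorname{dir}(Y)$ and $\mathcal P^\perp_{\mathcal L}Y$, the length $\|\mathcal P_{\mathcal L}Y\|$ has density proportional to

$$t^{k-1}e^{-t^2/2+t\langle\operatorname{dir}(Y),\mu\rangle}\quad\text{on}\quad\mathcal R_Y=\{t>0:\ t\operatorname{dir}(Y)+\mathcal P^\perp_{\mathcal L}Y\in\mathcal A\}.\tag{1}$$

The parameter here is $\langle\operatorname{dir}(Y),\mu\rangle$, which bounds $\|\mathcal P_{\mathcal L}\mu\|$ only from below.

We use integration by parts in place of further conditioning. Define

$$\mathcal Dh=\iota\,\Delta h-\langle\nabla T,\nabla h\rangle,\qquad\text{so that}\quad\mathcal DT=-V.$$

If $h\in C^2(\mathbb R^n)$ and $h,\nabla h,\mathcal Dh$ are bounded, then

$$\mathbb E\big[(T-\theta(\mu))\,h(Y)+\mathcal Dh(Y)\big]=0.\tag{2}$$

To see this, let $\varphi$ be the standard normal density. Then $(Th+\mathcal Dh)\varphi$ equals $\Delta(h\varphi)$ in case (N) and $-\partial_\eta(h\varphi)$ in case (C), and we integrate by parts against $e^{\langle\mu,y\rangle}$.

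This is Stein's identity [10]. Using such identities to build similar tests of a fixed hypothesis is Wijsman's D-method [14], developed further by Linnik [6]. A function $h$ supported in $\mathcal A$ gives a statistic with conditional mean zero. A confidence interval needs much more: at every $y\in\mathcal A$, the rejection probability must move monotonically from one to zero as the hypothesized value increases. This must hold even next to the boundary, where $h$ has to vanish.

### 2.2 Key lemma: a local pivot

**Definition.** A *gauge* for $\mathcal A$ is a continuous function $a:\mathbb R^n\to[0,\infty)$ with $\{a>0\}=\mathcal A$, which is $C^2$ on $\mathcal A$ and satisfies there

$$3|\mathcal Da|+4a^2|V|+\iota\Big(23\,\frac{\|\nabla a\|^2}{a}+35\,a^3\|\nabla T\|^2\Big)\le\frac12.\tag{3}$$

Every open set has a gauge (Appendix A.3), and Section 3 gives explicit ones. The reciprocal $1/a$ will act as a selective standard error.

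For a level $q\in(0,1)$ and a candidate value $\theta\in\mathbb R$, put

$$v=2q-1=\tanh\ell,\qquad x=a(y)\,(T(y)-\theta)=\sinh\xi,$$

$$K=\tanh(\ell+\xi),\qquad\psi=\operatorname{sech}\ell\,\operatorname{sech}(\ell+\xi),\qquad J=1-K^2.$$

With $c=\operatorname{sech}\xi$ and $\tau=\tanh\xi$, the derivatives in $x$ are

$$K_x=cJ,\quad K_{xx}=-c^2J(\tau+2K),\quad\psi_x=-c\psi K,\quad\psi_{xx}=c^2\psi(2K^2+\tau K-1).\tag{4}$$

For $y\in\mathcal A$, define

$$F_q(y,\theta)=K+K_x\,\mathcal Da-a^2V\psi_x+\iota\Big(xK_{xx}\frac{\|\nabla a\|^2}{a}+2aK_{xx}\langle\nabla a,\nabla T\rangle+a^3\psi_{xx}\|\nabla T\|^2\Big).\tag{5}$$

This depends on $\mathcal A$ only through $a(y)$, $\nabla a(y)$ and $\Delta a(y)$.

**Lemma 1** (Local pivot). *Let $a$ be a gauge for $\mathcal A$.*

*(i) For every $\mu\in\mathbb R^n$ and $q\in(0,1)$, $\ \mathbb E[F_q(Y,\theta(\mu))\mid Y\in\mathcal A]=2q-1$.*

*(ii) For fixed $y\in\mathcal A$, regard $F$ as a function of $(\xi,\ell)\in\mathbb R^2$. Both partial derivatives lie in $[J/2,\,3J/2]$. Moreover $|F|<1$ and $|\operatorname{artanh}F-(\ell+\xi)|\le\frac12\log3$.*

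### 2.3 Exact selective inference

Let $U\sim\text{Uniform}(-1,1)$ be independent of $Y$. It is used after selection, as in the classical randomized intervals for discrete data [2].

**Theorem 1** (Exact intervals). *Let $a$ be a gauge for $\mathcal A$. For $Y\in\mathcal A$, the equation $F_q(Y,\theta)=U$ has a unique solution $\theta=L_q$, and $q\mapsto L_q$ is an increasing bijection from $(0,1)$ to $\mathbb R$. For every $\mu$ and $q$,*

$$\mathbb P\{\theta(\mu)<L_q\mid Y\in\mathcal A\}=q.\tag{6}$$

*The interval $[L_{\alpha/2},L_{1-\alpha/2}]$ has conditional coverage exactly $1-\alpha$, and*

$$L_{1-\alpha/2}-L_{\alpha/2}\le\frac{\sqrt{6/\alpha}}{a(Y)\sqrt{1-U^2}}.\tag{7}$$

*Finally, the p-value $P$ defined by $L_P=\theta_0$ is conditionally uniform when $\theta(\mu)=\theta_0$, and $P<\alpha$ if and only if $L_\alpha>\theta_0$.*

The interval for $\|\mathcal P_{\mathcal L}\mu\|$ is $\{\rho\ge0:L_{\alpha/2}\le\rho^2\le L_{1-\alpha/2}\}$. Like the classical exact noncentral $\chi^2$ interval, it can be empty. The factor $(1-U^2)^{-1/2}$ in (7) has mean $\pi/2$.

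If $\mu=X\beta$ and $\operatorname{rank}X<n$, the applications below need no external randomness. The selection and $F$ depend only on $X^\top Y$, so $U$ can be obtained from the independent $\chi^2$ variable $\|\mathcal P_X^\perp Y\|^2$.

## 3 Applications to group-sparse regression

### 3.1 General recipe

Suppose that $\mathcal A=\{s_1>0,\dots,s_m>0\}$. We require the *slacks* $s_j$ to be continuous on $\mathbb R^n$ and $C^2$ on $\mathcal A$, with

$$\|\nabla s_j\|\le1,\qquad|\Delta s_j|\le H\qquad\text{on }\mathcal A.\tag{8}$$

Put $\nu=\log(em)$ and $d=(\sum_js_j^{-\nu})^{-1/\nu}$. Then $e^{-1}\min_js_j\le d\le\min_js_j$. Define

$$\Lambda=1+\frac{R+H}{d}+\frac{\nu}{d^2}\ \ \text{in case (N)},\qquad\Lambda=\frac1d\ \ \text{in case (C)}.$$

**Lemma 2.** *The function $a=1/(6R+300\Lambda)$, extended by zero, is a gauge for $\mathcal A$.*

By (7), the length is thus of order $R+\Lambda$: the classical length plus a cost for being near the boundary. The constants have not been optimized.

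Growth near the boundary is familiar from the lasso [4], and the powers of $d$ cannot be improved even by conservative intervals. Take a unit vector $\eta\in\mathcal L$, the slab $\mathcal A=\{|\eta^\top y-\rho|<d_0\}$, and the means $\mu=\rho\eta$ and $\mu'=(\rho+\frac1{2d_0})\eta$. The two conditional densities differ by a factor of at most $e$. Under $\mu$, any valid interval therefore contains both $\theta(\mu)$ and $\theta(\mu')$ with conditional probability at least $1-4\alpha$. In case (N) its length is then at least $\rho/d_0+1/(4d_0^2)$.

Far from the boundary, the constant-factor loss in (7) can be removed.

**Theorem 2** (No first-order loss). *For $\alpha,\delta\in(0,1)$ there are $\varepsilon>0$ and $C<\infty$, depending only on $\alpha$ and $\delta$, with the following property. Under (8) there are bounds $\widetilde L_{\alpha/2}<\widetilde L_{1-\alpha/2}$, computed from $U$, $\mathcal P_{\mathcal L}Y$ and the values of $s_j,\nabla s_j,\Delta s_j$ at $Y$, that satisfy (6). They satisfy (7) with $C$ in place of $\sqrt{6/\alpha}$, and*

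$$\big|\widetilde L_q-T-\Phi^{-1}(q)\sqrt V\big|\le\delta\sqrt V,\qquad q\in\{\alpha/2,\,1-\alpha/2\},$$

*whenever $\Lambda\le\varepsilon R$, $\ V\ge R^2/2$ and $|U|\le1-\delta$.*

Here $T+\Phi^{-1}(q)\sqrt V$ is the normal-theory bound that ignores selection. The condition on $V$ is automatic in case (C) and reads $\|\mathcal P_{\mathcal L}Y\|^2\ge5k/7$ in case (N). The threshold $\varepsilon$ does not depend on $n$, $k$ or $\mathcal A$.

### 3.2 Forward stepwise regression and iterative hard thresholding

As in [15], condition on the sequence of selected supports. Given that sequence, the residuals and iterates are affine in $y$. The event is therefore an intersection of conditions $\|z(y)\|>\|z'(y)\|$ with $z,z'$ affine. Rescale each pair by a common factor so that $y\mapsto(z,z')$ is 1-Lipschitz along $\mathcal L$, and use the slack

$$s=\frac{\|z\|^2-\|z'\|^2}{3\,(\|z\|^2+\|z'\|^2+k)^{1/2}}.\tag{9}$$

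Then (8) holds with $H=3\sqrt k$ (Appendix A.3), so Theorems 1 and 2 apply.

### 3.3 The group lasso

The group lasso minimizes $\frac12\|y-X\beta\|^2+\lambda\sum_h\|\beta_h\|$. Rescaling $X$ and $\lambda$ together, we may assume that $\|X_h\|_{\rm op}\le1$ for all $h$. Fix a nonempty $\mathcal S$ for which $X_{\mathcal S}$ has full column rank, with smallest and largest singular values $\kappa$ and $\bar\kappa$.

Let $\beta(y)$ be the solution restricted to $\mathcal S$ and $r(y)=y-X_{\mathcal S}\beta(y)$. Define

$$s_h=\kappa\|\beta_h\|\quad(h\in\mathcal S),\qquad s_h=\frac{\lambda^2-\|X_h^\top r\|^2}{2\lambda}\quad(h\notin\mathcal S).\tag{10}$$

The set $\mathcal A_{\mathcal S}=\{\min_hs_h>0\}$ is the event that $\mathcal S$ is selected with strict inequalities in the optimality conditions of the omitted groups. Strictness removes only a null set, provided no omitted block lies in the span of $X_{\mathcal S}$.

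**Theorem 3** (Group lasso).

*(i) For every subspace $\mathcal L$, the slacks (10) satisfy (8) with*

$$H=\frac{4k\bar\kappa}{\kappa\lambda}.$$

*Hence Theorems 1 and 2 give exact intervals, conditional on $\mathcal A_{\mathcal S}$, for each group effect and each coefficient. They require only the observed fit and $2k$ linear systems with a common matrix.*

*(ii) Suppose that each matrix $\mathcal P^\perp_{X_{\mathcal S\setminus h}}X_h$, $1\le h\le G$, has full column rank with singular values at least $\omega>0$. For $\delta\in(0,1)$ put $\Gamma=G/(\delta\kappa\omega\,\mathbb P\{Y\in\mathcal A_{\mathcal S}\})$. With conditional probability at least $1-\delta$, the interval of Theorem 1 has length at most*

$$\frac{C\,\Gamma}{\sqrt{\alpha\delta}}\Big(\|\mathcal P_{\mathcal L}\mu\|+\sqrt k+H+\Gamma\log(eG)\Big)\ \ \text{in case (N)},\qquad\frac{C\,\Gamma}{\sqrt{\alpha\delta}}\ \ \text{in case (C)},$$

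*where $C$ is universal.*

Part (i) holds because second derivatives of the fit stay bounded as an active group shrinks to zero, although the curvature of the penalty diverges. With the usual tuning $\lambda\gtrsim\sqrt k$ and a well-conditioned $X_{\mathcal S}$, we have $H\lesssim\sqrt k$. For bounded $\Gamma$, the length in case (N) is then $O(\sqrt k+\|\mathcal P_{\mathcal L}\mu\|)$. This is the order of the classical interval, uniformly in the group size and the signal.

### 3.4 The truncation set of the group lasso

The first half of the conjecture in [15] is true if "analytically" means "by radicals." The second half is false if two more fits are allowed.

**Proposition 1.**

*(a) There is a problem with $X$, $Y$, $\lambda$ and the fitted coefficients all rational in which an endpoint of $\mathcal R_Y$ is not expressible by radicals over $\mathbb Q$.*

*(b) At most two more fits determine an interval $I\subseteq\mathcal R_Y$ such that, after also conditioning on $I$, formula (1) holds with $I$ in place of $\mathcal R_Y$. The resulting exact p-value for $\mathcal P_{\mathcal L}\mu=0$ tends to zero in conditional probability when $\|\mathcal P_{\mathcal L}\mu\|\to\infty$ while $k$ and $G/(\kappa\omega\,\mathbb P\{Y\in\mathcal A_{\mathcal S}\})$ stay bounded.*

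Part (b) is an elementary use of Whitney's decomposition [13]. Unlike Theorem 3, it still concerns the parameter $\langle\operatorname{dir}(Y),\mu\rangle$.

## 4 Conclusion

The optimality conditions at a single group lasso solution suffice for exact two-sided inference on the effect sizes and coefficients of the selected model. The method assumes a known variance and uses an auxiliary uniform variable. Its explicit constants are large, and the factors $\alpha^{-1/2}$ and $G$ in the length bounds are not claimed to be sharp. We have not studied its numerical performance. Any function satisfying (3) preserves exactness, so shortening the intervals is a matter of finding larger gauges.

## A Proofs

We repeatedly use the chain rule

$$\mathcal D\,\Psi(\gamma_1,\gamma_2,\dots)=\sum_i\Psi_i\,\mathcal D\gamma_i+\iota\sum_{i,j}\Psi_{ij}\langle\nabla\gamma_i,\nabla\gamma_j\rangle.\tag{11}$$

Write $\chi=T-\theta$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

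### A.1 Proof of Theorem 1

For fixed $Y$, the map $\theta\mapsto\xi$ is a decreasing bijection onto $\mathbb R$, and $q\mapsto\ell$ is an increasing one. By Lemma 1(ii), $F$ increases continuously and strictly from $-1$ to $1$ in each of $\xi$ and $\ell$. This gives existence, uniqueness and the stated bijection.

The event $\{\theta(\mu)<L_q\}$ equals $\{U<F_q(Y,\theta(\mu))\}$. By Lemma 1(i) its conditional probability is $\frac12(1+2q-1)=q$. Ties have probability zero. The coverage and p-value statements follow.

Let $\ell_1=\frac12\log\frac{2-\alpha}{\alpha}+\frac12\log3$. At both endpoints, Lemma 1(ii) gives $|\xi-\operatorname{artanh}U|\le\ell_1$. Since $L_q=T-a^{-1}\sinh\xi$, the length is at most

$$\frac2a\cosh(\operatorname{artanh}U)\sinh\ell_1\le\frac{e^{\ell_1}}{a\sqrt{1-U^2}},$$

and $e^{\ell_1}\le\sqrt{6/\alpha}$. ∎

### A.2 Proof of Lemma 1

*Part (ii).* Let $\partial$ denote $\partial_\xi$ or $\partial_\ell$. The addition formula for $\cosh$ gives $c\psi=(1+v\tau)J\le2J$. We also have $\partial K=J$ and

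$$|\partial J|\le2J,\quad|\partial c|\le c,\quad|\partial\tau|\le1,\quad|\partial(c\psi)|\le2c\psi,\quad|c\tau|\le\tfrac12,\quad|\partial(c\tau)|\le1.$$

The factor $\tau+2K$ and its derivative are at most $3$ in absolute value. The factor $2K^2+\tau K-1$ is at most $2$ in absolute value, and its derivative at most $4$. Furthermore $xK_{xx}=-c\tau J(\tau+2K)$, and $\partial\psi_x=c\psi(2K^2+\tau'K-1)$ with $\tau'\in\{\tau,v\}$. From (4) we obtain

$$|\partial K_x|\le3J,\quad|\partial\psi_x|\le4J,\quad|\partial(xK_{xx})|\le8J,\quad|\partial K_{xx}|\le15J,\quad|\partial\psi_{xx}|\le20J.\tag{12}$$

The multipliers of these five functions in (5) depend only on $y$. Also

$$2a|\langle\nabla a,\nabla T\rangle|\le\|\nabla a\|^2/a+a^3\|\nabla T\|^2.$$

Thus (3) and (12) give $|\partial F-J|\le J/2$.

The five functions are themselves $O(J)$, so $F\to\pm1$ as $\xi\to\pm\infty$. Integrating the derivative bound from either end shows that $(1+F)/(1+K)$ and $(1-F)/(1-K)$ lie in $[\frac12,\frac32]$. This proves (ii).

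*Part (i).* The subtraction formula for $\tanh$ gives $x\psi=K-v$. Let $f=a\psi$, viewed as a function of $(a,\chi)$ through $x=a\chi$. Then

$$\chi f=K-v,\quad f_a=K_x,\quad f_{aa}=xK_{xx}/a,\quad f_{a\chi}=aK_{xx},\quad f_\chi=a^2\psi_x,\quad f_{\chi\chi}=a^3\psi_{xx}.$$

By (11) and $\mathcal DT=-V$,

$$F=v+\chi f+\mathcal Df\quad\text{on }\mathcal A.\tag{13}$$

It remains to show that the boundary contributes nothing to (2).

Condition (3) forces $a\le1$, because either $|V|\ge1$ or $\iota\|\nabla T\|^2\ge1$. We have $|f|\le a$, and $\mathcal Df=F-K$ is bounded. In case (N), condition (3) also gives $\|\nabla a\|\le\sqrt a$ and

$$\|\nabla f\|\le\|\nabla a\|+a^2\|\nabla T\|\le2\sqrt a.$$

In case (C), $\|\nabla h\|=|\mathcal Dh|$ for every function $h$.

Let $\zeta_\epsilon=\zeta(a/\epsilon)$. The function $\zeta_\epsilon f$ vanishes on a neighborhood of $\mathcal A^c$, so it is $C^2$ on $\mathbb R^n$. Moreover,

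$$\mathcal D(\zeta_\epsilon f)=\zeta_\epsilon\,\mathcal Df+f\,\mathcal D\zeta_\epsilon+2\iota\langle\nabla\zeta_\epsilon,\nabla f\rangle.$$

The last two terms vanish outside $\{\epsilon\le a\le2\epsilon\}$. On that set $\mathcal D\zeta_\epsilon=O(1/\epsilon)$ and $\iota\|\nabla\zeta_\epsilon\|=O(\epsilon^{-1/2})$. These two terms are therefore bounded uniformly in $\epsilon$, and they tend to zero pointwise.

Set $\theta=\theta(\mu)$, apply (2) to $\zeta_\epsilon f$, and let $\epsilon\downarrow0$. Dominated convergence and (13) give $\mathbb E[(F-v)\mathbf 1\{Y\in\mathcal A\}]=0$. ∎

### A.3 Proof of Lemma 2, and other gauges

The weights $\pi_j=(d/s_j)^\nu$ sum to one, and $\nabla d=\sum_j\pi_j(d/s_j)\nabla s_j$. Hence $\|\nabla d\|\le1$. Differentiating again,

$$\Delta d=\sum_j\pi_j\frac d{s_j}\Delta s_j+\frac{\nu+1}{d}\Big(\|\nabla d\|^2-\sum_j\pi_j\frac{d^2}{s_j^2}\|\nabla s_j\|^2\Big),$$

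so $|\Delta d|\le H+2\nu/d$. Since $a\le d$, the extension of $a$ by zero is continuous.

In case (C), $|\mathcal D\Lambda|\le\Lambda^2$ and $|\mathcal Da|\le\Lambda a$. The left side of (3) is at most $a(3\Lambda+1)\le\frac12$.

In case (N), direct calculation gives

$$R\ge1,\quad\|\nabla R\|\le1,\quad|\mathcal DR|\le2R,\quad\|\nabla T\|\le2R,\quad|V|\le4R^2.$$

Put $B=\Lambda-1$. Then $d^{-2}\le B$ and $|\mathcal Dd|\le2dB$. As a function of $(R,d)$, $B$ satisfies

$$B_R=1/d,\quad|B_d|\le2B/d,\quad B_{RR}=0,\quad|B_{Rd}|=d^{-2},\quad|B_{dd}|\le6B/d^2.$$

By (11),

$$\|\nabla\Lambda\|\le(1+2B)/d\le2\Lambda^{3/2},\qquad|\mathcal D\Lambda|\le4B+10B^2\le10\Lambda^2.\tag{14}$$

Thus $b=6R+300\Lambda$ satisfies $\|\nabla b\|\le2\sqrt\Lambda\,b$ and $|\mathcal Db|\le10\Lambda b$. For $a=1/b$ this yields

$$|\mathcal Da|\le18\Lambda a,\quad\|\nabla a\|^2/a\le4\Lambda a,\quad35a^3\|\nabla T\|^2\le4\Lambda a,\quad4a^2|V|\le3Ra.\tag{15}$$

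The left side of (3) is at most $a(150\Lambda+3R)=\frac12$. ∎

*Quadratic constraints.* Write (9) as $Q/(3W)$, and use dots for derivatives along a unit vector of $\mathcal L$. Then

$$|Q|\le W^2,\quad|\dot Q|\le2W,\quad|\ddot Q|\le2,\quad|\dot W|\le1,\quad|\ddot W|\le1/W.$$

The quotient rule gives $|\dot s|\le1$ and $|\ddot s|\le3/W\le3/\sqrt k$. Summing over an orthonormal basis gives $H=3\sqrt k$.

*Arbitrary open sets.* Choose smooth compactly supported $h_i\ge0$ with $\bigcup_i\{h_i>0\}=\mathcal A$. Let $h=\sum_i\epsilon_ih_i$, with $\epsilon_i>0$ so small that the series converges in $C^2$ and $Rh$, $\|\nabla h\|$, $|\mathcal Dh|$ are at most $1/100$. Then $a=h^2$ satisfies (3).

### A.4 Proof of Theorem 2

We modify the function $f$ of Appendix A.2 away from the boundary. Constants below depend only on $\alpha$ and $\delta$, and not on $\varepsilon\in(0,1)$.

*A sharp test function.* Let $\Theta$ be smooth and nondecreasing, equal to $-1$ below $-\delta/2$ and to $1$ above $\delta/2$. For each of the two levels, choose $z_q$ so that $\mathbb E\,\Theta(Z+z_q)=v$, where $Z\sim\mathcal N(0,1)$. Then $z_q$ increases with $q$, and $|z_q-\Phi^{-1}(q)|\le\delta/2$. The function

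$$M(u)=e^{u^2/2}\int_u^\infty\big(\Theta(t+z_q)-v\big)e^{-t^2/2}\,dt$$

solves $uM-M'=\Theta(u+z_q)-v$. Regarding $\psi$ as a function of $x$, put $\Omega(u,\varrho)=M(u)-\varrho\,\psi(\varrho u)$. We claim that, for $\varrho$ in a compact subset of $(0,\infty)$ and fixed $i,j$,

$$|\partial_u^i\partial_\varrho^j\Omega|\le C(1+|u|)^{-3-i}.\tag{16}$$

For large positive $u$,

$$M(u)=\frac{1-v}{u}+(1-v)\int_0^\infty e^{-ut}(e^{-t^2/2}-1)\,dt,\qquad\varrho\,\psi(\varrho u)=\frac{1-v}{u}+\frac{K(\varrho u)-1}{u}.$$

The leading terms cancel in $\Omega$. The $i$th derivative of the integral is $O(u^{-3-i})$. Near $x=+\infty$, the function $K(x)-1$ is analytic in $1/x$ and vanishes to second order. Large negative $u$ is handled in the same way, with $-1-v$ in place of $1-v$. This proves (16).

*The modification.* Set

$$w=(1-\delta/4)\,\zeta(2\varepsilon R/\Lambda)\,\zeta(4V/R^2),\qquad u=\chi/\sqrt V,\qquad h=w\,V^{-1/2}\,\Omega(u,a\sqrt V),$$

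with $h=0$ where $w=0$ and outside $\mathcal A$. Define $\widetilde F=F+\chi h+\mathcal Dh$.

On the support of $w$ we have $\Lambda\le2\varepsilon R$ and $\sqrt V\asymp R$. Hence $a\sqrt V$ stays in a fixed compact subset of $(0,\infty)$, and $J\asymp(1+|u|)^{-2}$.

View $h$ as a function of $\chi$ and of $\gamma=(\log a,\log V,\log R,\log\Lambda)$. By (16), a derivative of order $i\le3$ in $\chi$ and order at most two in $\gamma$ is $O(R^{-1-i}(1+|u|)^{-3-i})$. By Appendix A.3, together with $V=4T+2k$ in case (N), each coordinate of $\gamma$ satisfies

$$|\mathcal D\gamma_j|+\iota\|\nabla\gamma_j\|^2\le C\Lambda.$$

Recall also that $\|\nabla T\|\le2R$, and that $\Lambda\ge1$ when $\iota=1$. Apart from $h_\chi\,\mathcal DT$, every term in the expansion (11) of $\mathcal Dh$ is therefore $O((\Lambda/R)(1+|u|)^{-3})=O(\varepsilon J)$. The same holds for its $\xi$-derivative, since $\partial u/\partial\xi\asymp1+|u|$. The remaining part is

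$$\chi h+h_\chi\,\mathcal DT=w\,(u\Omega-\Omega_u)=w\big(\Theta(u+z_q)-K+a^2V\psi_x\big).$$

By (5), (12) and (15), the difference $F-K+a^2V\psi_x$ and its $\xi$-derivative are also $O(\varepsilon J)$ on the support of $w$. Altogether,

$$\widetilde F=(1-w)F+w\,\Theta(u+z_q)+\mathcal E,\qquad|\mathcal E|+|\partial_\xi\mathcal E|\le C\varepsilon J.\tag{17}$$

*Consequences.* Since $1-w\ge\delta/4$, for small $\varepsilon$ the function $\widetilde F$ increases strictly in $\xi$ from $-1$ to $1$. Define $\widetilde L_q$ by $\widetilde F=U$. Lemma 1(ii) gives $F_{1-\alpha/2}-F_{\alpha/2}\ge J/C$, with $J$ taken at either level. So (17) also orders the two bounds when $\varepsilon$ is small.

The function $h$ vanishes near $\partial\mathcal A$, because $\Lambda/R\ge1/d$. The estimates above show that $h$, $\nabla h$ and $\mathcal Dh$ are bounded. By (2), $\widetilde F$ has the same conditional mean as $F$ at $\theta=\theta(\mu)$, which proves (6).

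Next, (17) gives $|\widetilde F-\operatorname{sign}x|\le C/(1+x^2)$. At $\widetilde F=U$ this forces $|x|\le C/\sqrt{1-U^2}$, which proves the length bound.

Finally, if $\Lambda\le\varepsilon R$ and $V\ge R^2/2$, then $w=1-\delta/4$ and

$$|\widetilde F-\Theta(u+z_q)|\le\delta/2+C\varepsilon<\delta.$$

If also $|U|\le1-\delta$, the equation $\widetilde F=U$ forces $|\Theta(u+z_q)|<1$, and so $|u+z_q|\le\delta/2$. Since $\widetilde L_q=T-u\sqrt V$, the result follows. ∎

### A.5 Proof of Theorem 3

By convex duality, $r(y)$ is the projection of $y$ onto $\{r:\|X_h^\top r\|\le\lambda\text{ for }h\in\mathcal S\}$. It is therefore 1-Lipschitz, and the slacks are continuous. Also

$$r(y)=\mathcal P^\perp_{X_{\mathcal S}}y+r(\mathcal P_{X_{\mathcal S}}y).\tag{18}$$

If $X_h$ does not lie in the span of $X_{\mathcal S}$, then for fixed $\mathcal P_{X_{\mathcal S}}y$ the equation $\|X_h^\top r\|^2=\lambda^2$ is a nontrivial polynomial equation in $\mathcal P^\perp_{X_{\mathcal S}}y$. This proves the null-set claim of Section 3.3.

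*Part (i).* On $\mathcal A_{\mathcal S}$, write $\beta_h=b_hu_h$ with $b_h>0$ and $\|u_h\|=1$, and let $\Pi_h=I-u_hu_h^\top$. The optimality conditions are $X_h^\top r=\lambda u_h$ for $h\in\mathcal S$. Their Jacobian in $\beta$ is, up to sign,

$$\mathbf M=X_{\mathcal S}^\top X_{\mathcal S}+\lambda\operatorname{diag}(\Pi_h/b_h)\succ0.$$

So $\beta$ is smooth on $\mathcal A_{\mathcal S}$, as is known from work on degrees of freedom [12].

Use dots for derivatives along a unit vector $e$. Then $e=X_{\mathcal S}\dot\beta+\dot r$, and since $\dot u_h\perp u_h$,

$$\langle X_{\mathcal S}\dot\beta,\dot r\rangle=\lambda\sum_h\langle\dot\beta_h,\dot u_h\rangle=\lambda\sum_hb_h\|\dot u_h\|^2\ge0.$$

Both $X_{\mathcal S}\dot\beta$ and $\dot r$ thus have norm at most one. Consequently

$$\|\dot b\|\le\|\dot\beta\|\le1/\kappa,\qquad\|\dot u_h\|\le1/\lambda,\qquad\Big(\sum_h\|\dot u_h\|^2\Big)^{1/2}\le\bar\kappa/\lambda.$$

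Let $N=\|\ddot r\|$. Since $\ddot r=-X_{\mathcal S}\ddot\beta$ and $\lambda\ddot u_h=X_h^\top\ddot r$,

$$\|\ddot\beta\|\le N/\kappa,\qquad\|\ddot u_h\|\le N/\lambda,\qquad-N^2=\lambda\sum_h\langle\ddot\beta_h,\ddot u_h\rangle.$$

Split each inner product into its parts along $u_h$ and orthogonal to $u_h$. Using $\langle u_h,\ddot u_h\rangle=-\|\dot u_h\|^2$ and $\Pi_h\ddot\beta_h=2\dot b_h\dot u_h+b_h\Pi_h\ddot u_h$, we get

$$\langle\ddot\beta_h,\ddot u_h\rangle=-\|\dot u_h\|^2\langle u_h,\ddot\beta_h\rangle+2\dot b_h\langle\dot u_h,\ddot u_h\rangle+b_h\|\Pi_h\ddot u_h\|^2.$$

The last term is nonnegative. Dropping it and applying Cauchy–Schwarz over $h$,

$$\frac{N^2}{\lambda}\le\frac1\lambda\cdot\frac{\bar\kappa}{\lambda}\cdot\frac N\kappa+2\cdot\frac1\kappa\cdot\frac{\bar\kappa}{\lambda}\cdot\frac N\lambda,\qquad\text{so}\qquad N\le\frac{3\bar\kappa}{\kappa\lambda}.$$

The derivatives of the slacks are

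$$\begin{aligned}
h\in\mathcal S:&\quad\dot s_h=\kappa\langle u_h,\dot\beta_h\rangle,&\ddot s_h&=\kappa\big(\langle u_h,\ddot\beta_h\rangle+\langle\dot u_h,\dot\beta_h\rangle\big),\\
h\notin\mathcal S:&\quad\dot s_h=-\langle X_h^\top r,X_h^\top\dot r\rangle/\lambda,&\ddot s_h&=-\big(\langle X_h^\top r,X_h^\top\ddot r\rangle+\|X_h^\top\dot r\|^2\big)/\lambda.
\end{aligned}\tag{19}$$

In both cases $|\dot s_h|\le1$ and $|\ddot s_h|\le N+1/\lambda\le4\bar\kappa/(\kappa\lambda)$. Summing over an orthonormal basis of $\mathcal L$ proves (8).

For the computation, differentiating the optimality conditions gives

$$\mathbf M\dot\beta=X_{\mathcal S}^\top e,\qquad\mathbf M\ddot\beta=\lambda\Big(\frac{2\dot b_h\dot u_h}{b_h}+\|\dot u_h\|^2u_h\Big)_{h\in\mathcal S},\tag{20}$$

where $\dot b_h=\langle u_h,\dot\beta_h\rangle$ and $\dot u_h=\Pi_h\dot\beta_h/b_h$.

*Part (ii).* Every central $\chi$ density is bounded by one, as Stirling's bound at its mode shows. The same holds for noncentral $\chi$ densities, which are Poisson mixtures of central ones.

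Let $r^{(h)}$ be the residual map of the problem restricted to $\mathcal S\setminus h$. By the analogue of (18), $X_h^\top r^{(h)}(Y)$ is a Gaussian vector with covariance at least $\omega^2I$ plus an independent vector. It thus has the law of $\omega Z+W$, with $Z$ standard normal and independent of $W$. Its norm therefore has density at most $1/\omega$.

Suppose that $y\in\mathcal A_{\mathcal S}$ and $s_h(y)\le t$.

- If $h\notin\mathcal S$, then $r^{(h)}=r$ and $\|X_h^\top r^{(h)}(y)\|\in[\lambda-2t,\lambda]$.
- If $h\in\mathcal S$, then $r(y)=r^{(h)}(y-X_h\beta_h)$ and $\|X_h^\top r(y)\|=\lambda$. Since $r^{(h)}$ is 1-Lipschitz, $\|X_h^\top r^{(h)}(y)\|$ is within $t/\kappa$ of $\lambda$.

As $\kappa\le1$, a union bound gives

$$\mathbb P\{Y\in\mathcal A_{\mathcal S},\ \min_hs_h(Y)\le t\}\le\frac{2Gt}{\kappa\omega}.\tag{21}$$

Each of the following three events now fails with conditional probability at most $\delta/3$:

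$$\min_hs_h>\frac1{6\Gamma},\qquad1-U^2\ge\frac\delta3,\qquad\|\mathcal P_{\mathcal L}Y\|\le\|\mathcal P_{\mathcal L}\mu\|+\sqrt k+\sqrt{3\Gamma}.$$

The last uses Chebyshev's inequality, $\operatorname{Var}\|\mathcal P_{\mathcal L}Y\|\le1$ and $\kappa\omega\le1$. Substituting into (7) with the gauge of Lemma 2 completes the proof. ∎

### A.6 Proof of Proposition 1

*(a)* Take $n=7$ and $\lambda=1$; the normalization of $X$ plays no role here. Let $X_1$ be $\operatorname{diag}(1,\dots,6)$ with a zero row appended, and let $X_2$ be the column $(x,1)$, where $x\in\mathbb Q^6$ and $\|x\|<1$. Choose a rational unit vector $u^0\in\mathbb R^6$ with nonzero entries, and put $z_j=(1+j^2)u_j^0/j$ and $Y=(z,1)$.

Consider the response $(tz,1)$. A nonzero fit restricted to the first group has the form $\gamma u$ with $\gamma>0$ and $\|u\|=1$, where

$$u_j=\frac{t\,jz_j}{1+\gamma j^2},\qquad t^{-2}=\sum_j(u_j^0)^2\Big(\frac{1+j^2}{1+\gamma j^2}\Big)^2.\tag{22}$$

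Thus $t=t(\gamma)$ is increasing and $t(1)=1$. The residual is $((u_j/j)_j,1)$, so the second group is strictly inactive exactly when $\sum_jx_jz_j/(1+\gamma j^2)<0$. By partial fractions we can choose $x$ so that this sum equals

$$\epsilon\,\frac{\gamma^5-\gamma-1}{\prod_j(1+\gamma j^2)}$$

for a small rational $\epsilon>0$. Let $\gamma_*>1$ be the real root of the numerator. Then $Y$ selects the first group with rational fit $u^0$, and the upper endpoint of $\mathcal R_Y$ is $\|z\|\,t(\gamma_*)$.

The polynomial $\gamma^5-\gamma-1$ is a standard example with Galois group $S_5$. Rational points are dense on the sphere, so the vectors $((u_j^0)^2)_j$ span $\mathbb Q^6$. If $t(\gamma_*)^{-2}$ were rational for every choice of $u^0$, then (22) would make $(1+\gamma_*)^2$ rational, which is impossible.

For some $u^0$, therefore, $t(\gamma_*)^{-2}$ is an irrational element of $\mathbb Q(\gamma_*)$. It generates that field, whose degree is prime. A radical expression for the endpoint would then give one for $\gamma_*$, a contradiction.

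*(b)* Condition on $\operatorname{dir}(Y)$ and $\mathcal P^\perp_{\mathcal L}Y$. Let $y_t=t\operatorname{dir}(Y)+\mathcal P^\perp_{\mathcal L}Y$ and

$$s(t)=\max\{0,\ \min(t,s_1(y_t),\dots,s_G(y_t))\}.$$

This function is 1-Lipschitz by Theorem 3(i), is positive exactly on $\mathcal R_Y$, and costs one fit to evaluate.

Call a half-open dyadic interval *good* if its length is at most the value of $s$ at its midpoint. Good intervals lie in $\mathcal R_Y$. A dyadic interval containing $t$ is good if its length is at most $\frac23s(t)$, and is not good if its length exceeds $2s(t)$.

So each $t\in\mathcal R_Y$ lies in a maximal good interval, of length greater than $s(t)/3$, and finding it requires testing at most two lengths. The maximal good intervals partition $\mathcal R_Y$. Conditioning on the cell $I$ that contains $t_0=\|\mathcal P_{\mathcal L}Y\|$ restricts (1) to $I$.

For the limit, note that the selection probability is bounded below and $t_0\to\infty$ in probability. By (21), for a small fixed power of two $\epsilon$, the endpoints of $I$ lie in $\epsilon\mathbb Z$ with conditional probability as close to one as we wish.

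Unconditionally, the law of $t_0$ is a mixture of unimodal densities bounded by one. Hence $\mathbb P\{t_0\in\epsilon\mathbb Z+[0,D]\}\le D(1+1/\epsilon)$. For a small fixed $D>0$, the left endpoint of $I$ is thus below $t_0-D$ with conditional probability close to one. On that event, once $t_0-D\ge\sqrt k$, the p-value is at most

$$\frac{\mathbb P\{\chi_k>t_0\}}{\mathbb P\{\chi_k>t_0-D\}}\le e^{-D(t_0-D-\sqrt k)}\longrightarrow0.$$

Here we used that the log-density of $\chi_k$ has derivative at most $\sqrt k-t$ for $t\ge\sqrt k$. ∎

## B Pseudo-code: inference after the group lasso

**Input:** $Y$, $X$ and $\lambda$, scaled as in Sections 2 and 3.3, and a level $\alpha$.

1. Fit the group lasso once. Record $\mathcal S$, $\beta$, $r$ and the slacks (10).
2. Choose the target as a function of $\mathcal S$, and an orthonormal basis $e_1,\dots,e_k$ of its subspace $\mathcal L$.
3. Factor $\mathbf M$. For each $e_i$, solve (20) and evaluate (19). Assemble $\nabla s_h$ and $\Delta s_h$.
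4. With $m=G$ and $H=4k\bar\kappa/(\kappa\lambda)$, compute $a$, $\nabla a$ and $\Delta a$ from Lemma 2 by the chain rule.
5. Draw $U$. For $q=\alpha/2$ and $q=1-\alpha/2$, solve the monotone scalar equation $F_q=U$ for $\xi$. The root lies within $\frac12\log3$ of $\operatorname{artanh}U-\ell$.

**Output:** the endpoints $L_q=T-a^{-1}\sinh\xi$.
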